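# The Limits of Voting Across Random Sketches for Estimating the Number of Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast distributed PCA (FADI) compresses a $d\times d$ covariance matrix into $L$ independent Gaussian sketches of width $p$. It estimates the number of spikes by a vote based on the singular values of each sketch. Its guarantee needs a signal-to-noise ratio $\theta$ of order at least $\sqrt{d/p}$, however large $L$ is. We determine how far this can be improved when the noise is unknown apart from a bound on its operator norm. We assume that the number of spikes is at most a constant $\bar K$ and that their condition number is bounded by a sufficiently large constant. We also assume that $p$ and $L$ exceed a constant, that $p\le d^{1-\gamma}$ for a fixed $\gamma>0$, and that $L$ is at most polynomial in $d$. Then the minimax signal-to-noise ratio for rules based on the singular values of the sketches is, up to constant factors,

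$$\theta^*=\max_{s=1,2,\ldots}\ \min\Big\{d^{1/(2s)},\ (d/p)^{1/4}L^{-1/(4\bar K+4s)}\Big\}.$$

One bit per sketch attains it. At FADI's budget $Lp\asymp d$, the lower bound extends to arbitrary votes of bounded length computed from the sketches alone. At that budget voting needs a polynomially large signal, whereas a constant signal suffices if the same sketches are concatenated.

**Keywords:** Distributed computing; Minimax lower bound; Moment matching; Number of spikes; PCA; Random sketches.

# 1 Introduction

Most uses of principal component analysis (PCA) begin with a choice of how many components to keep. When the data are large and held at several sites, the spectrum on which this choice rests is expensive to obtain. It is therefore attractive to read the number of components from summaries that a distributed algorithm already computes.

The FADI method of Shen, Lu and Lin (n.d.) does this. It multiplies the pooled covariance matrix by $L$ independent $d\times p$ Gaussian matrices and gives each product to a separate server. Each server thresholds the singular values of its sketch and reports a count, and the central processor takes the median. Their Theorem 5.3, which allows heterogeneous residual variances, requires the spikes to exceed the noise level by a factor of order at least $\sqrt{d/p}$. Additional sketches lower the failure probability but do not relax this requirement. The expanded version of the paper (Shen et al., 2023) keeps the same approach. This raises the question of how weak a spike could be counted if the reports were designed and combined optimally.

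Earlier work describes a single sketch or a single sample. Spikes separate from the sample spectrum at the transition of Baik et al. (2005), which for a sketch occurs at order $(d/p)^{1/4}$ (Yang et al., 2021; Romanov, 2023). Below the transition, one sample with white noise gives tests with nontrivial but limited power (Onatski et al., 2013). Li et al. (2014) and Kong and Valiant (2017) estimate spectral moments from one Gram matrix and prove lower bounds on the size it must have. Zhang et al. (2015) count large eigenvalues in a different model, where machines hold summands of the matrix and interact. None of these results determines how information accumulates over many sketches that are each below the transition. For that, one needs the exact order of the very small amount of information in one such sketch.

In this paper we find that order. Suppose there are at most $\bar K$ spikes, the signal-to-noise ratio satisfies $\theta\le(d/p)^{1/4}$, and $\theta^{2s}\ll d\ll\theta^{2s+2}$. Here $\bar K$ and $s$ are fixed integers, $p\ge \bar K+s$, and the condition number is bounded by a large enough constant. We show that

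$$L\asymp\Big(\frac{d}{p\theta^4}\Big)^{\bar K+s}\tag{1}$$

sketches are necessary and sufficient for counting the spikes from singular values. Concatenated sketches need only the first power of the same ratio. For example, with $\theta=d^{1/7}$, $\bar K=4$ and fixed $p\ge7$, order $d^{3/7}$ sketches suffice after concatenation, while their singular values suffice only when $L$ has order $d^3$.

The lower bound uses moment matching, an idea with a long history (Lepski et al., 1999; Wu and Yang, 2020; see Fanizza et al., 2026, for spectra of quantum states). The main new ingredient is a bound on the Fisher information of a Gaussian Gram matrix along paths that preserve power sums. It has no logarithmic loss and holds up to a constant fraction of the transition.

Section 2 sets up the problem and Section 3 gives a one-bit algorithm. Section 4 states the matching bounds, and Section 5 extends the lower bound to votes that may use singular vectors. Section 6 discusses limitations. The proofs are in the Supplementary Materials.

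# 2 Counting Spikes from Parallel Sketches

## 2.1 The Problem Setting

Let $M$ be the symmetric $d\times d$ matrix being sketched. In FADI it is the sample covariance matrix, possibly shifted by a multiple of the identity. We condition on it and take a known bound on the noise level as the unit.

Fix an integer $\bar K\ge1$ and $\tau\ge1$. For $\theta\ge2$ and $0\le K\le\bar K$, let $\mathcal M_K$ be the set of symmetric matrices with exactly $K$ singular values in $[\theta,\tau\theta]$ and all others in $[0,1]$. Server $\ell\in[L]=\{1,\ldots,L\}$ receives

$$Y^{(\ell)}=M\Omega^{(\ell)},$$

where the $\Omega^{(\ell)}\in\mathbb R^{d\times p}$ are independent with i.i.d. $N(0,1)$ entries. The *risk* of an estimator $\widehat K$ is

$$\max_{0\le K\le\bar K}\ \sup_{M\in\mathcal M_K}\mathbb P(\widehat K\ne K).$$

Estimators may depend on $\theta,\tau,\bar K$ and on auxiliary randomness independent of the $\Omega^{(\ell)}$.

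A *spectral rule* is an estimator that uses the sketches only through the Gram matrices $W^{(\ell)}=Y^{(\ell)\top}Y^{(\ell)}$. The law of $W^{(\ell)}$ is invariant under orthogonal conjugation, so a copy of it can be simulated from the singular values of $Y^{(\ell)}$. Spectral rules are thus exactly as powerful as rules that see all $Lp$ singular values. FADI's median is a spectral rule.

A *$J$-valued voting rule* lets each server send one of $J$ symbols. The symbol is an arbitrary measurable function of $Y^{(\ell)}$ and the auxiliary randomness. The central processor sees only the symbols and that randomness.

## 2.2 Overview and Intuition

Put $A=M^2$. Below the transition, one Gram matrix estimates $\operatorname{tr}A^j$ with variance of order $(d/p)^j$. A spike contributes about $\theta^{2j}$ to this trace. Resolving one spike in the $j$-th power sum therefore takes about $\{d/(p\theta^4)\}^j$ sketches.

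Low power sums are the cheapest, but they do not determine $K$. When $\theta^{2s}\ll d$, a slight change in the many noise eigenvalues can imitate a spike in the first $s$ power sums. The other $\bar K-1$ spikes can move so as to imitate it in the next $\bar K-1$. The first power sum that must reveal it has order

$$\kappa=\bar K+s,$$

which explains (1). Table 1 gives the consequence at FADI's budget.

| Procedure | Message per sketch | Order of $\theta$ |
|---|---|---|
| FADI median, existing guarantee | one integer | $(d/p)^{1/2}$ or more is assumed |
| One sketch only | one integer | $(d/p)^{1/4}$ suffices |
| Best spectral rule | $p$ real numbers | $\max\{d^{1/6},(d/p)^{(\bar K+1)/(4\bar K+8)}\}$ is necessary and sufficient |
| Best vote of bounded length | one bit is enough | same as the previous row |
| Concatenation | the whole sketch | $1$ suffices |

Table 1: Signal-to-noise ratios for counting spikes when $Lp\asymp d$, $C\le p\le d^{1/9}$, and $\tau$ is a sufficiently large constant.

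# 3 A One-Bit Voting Algorithm

## 3.1 The Algorithm

The algorithm has one integer parameter $s\ge1$, and it needs $p\ge\kappa$ and $L\ge\bar K$. Let $V=d/p+\theta^4$.

In Step 1, the servers are divided into $\bar K$ groups of nearly equal size, labeled $j=s+1,\ldots,\kappa$. Server $\ell$ shares an independent standard Cauchy variable $\xi_\ell$ with the central processor.

In Step 2, a server in group $j$ with Gram matrix $W$ computes

$$Q_j=\binom pj^{-1}\sum_{i_1<\cdots<i_j}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ji_1}$$

and sends the bit $b_\ell=\mathbb I\{Q_j>V^{j/2}\xi_\ell\}$.

In Step 3, the central processor averages $\pi(1+\xi_\ell^2)(b_\ell-\mathbb I\{\xi_\ell<0\})$ over group $j$. It multiplies the average by $V^{j/2}\theta^{-2j}$ to obtain $\widehat m_j$.

In Step 4, it returns the $k\in\{0,\ldots,\bar K\}$ for which $(\widehat m_j)_{j=s+1}^\kappa$ is closest in the maximum norm to

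$$\mathcal S_k=\Big\{\Big(\sum_{i=1}^kx_i^j\Big)_{j=s+1}^{\kappa}:\ x_1,\ldots,x_k\in[1,\tau^2]\Big\},\qquad \mathcal S_0=\{0\}.$$

**Remark 3.1.** The cycle products are due to Li et al. (2014), and the average over increasing cycles to Kong and Valiant (2017). Comparison with a random threshold is the usual dithering device. The algorithm is both a spectral rule and a 2-valued voting rule.

## 3.2 Computational Complexity

The sum in Step 2 equals $\operatorname{tr}(W_{\rm up}^{j-1}W)$, where $W_{\rm up}$ is the strictly upper triangular part of $W$. Each server thus needs $O(dp^2+\kappa p^3)$ operations, the same order as the SVD it already performs. Step 3 costs $O(L)$. The sets in Step 4 depend only on $\bar K$, $s$ and $\tau$.

# 4 Theoretical Bounds on the Number of Sketches

We begin with the guarantee for the algorithm, proved in Supplementary Materials A.

**Theorem 4.1.** *There is a constant $C=C(\bar K,s,\tau)$ such that, if $\kappa\le p\le d$, $L\ge\bar K$ and $\theta^{2s+2}\ge Cd$, the algorithm of Section 3.1 has risk at most*

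$$\frac CL\Big(1+\frac d{p\theta^4}\Big)^{\bar K+s}.$$

For the converse, we move one eigenvalue from the noise up to the spikes while holding $\kappa-1$ power sums fixed. For distinct $x_1,\ldots,x_\kappa$, the velocity that preserves these sums is given by the weights of a divided difference,

$$v_i=\prod_{j\ne i}(x_i-x_j)^{-1}.\tag{2}$$

The next lemma bounds the Fisher information in this direction. For $y_i\sim N(0,a_iI_p)$, write $\psi_i=(\|y_i\|^2/a_i-p)/(2a_i)$ for the score of the variance $a_i$.

**Lemma 4.2.** *For every $\kappa\ge2$ there are $c_1,C_1>0$ with the following property. Let $X\ge1$ and $X^2p\le c_1m$, and let $x_1,\ldots,x_\kappa\in[0,X]$ be distinct. Let $Y\in\mathbb R^{m\times p}$ have independent rows $y_i\sim N(0,a_iI_p)$, with $a_i=1+x_i$ for $i\le\kappa$ and $a_i=1$ otherwise. Then*

$$\mathbb E\Big\{\mathbb E\Big(\sum_{i=1}^\kappa v_i\psi_i\ \Big|\ Y^\top Y\Big)^2\Big\}\le C_1(p/m)^\kappa .$$

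The lemma is proved in Supplementary Materials B. It leads to our main result, proved in Supplementary Materials C. Put $\tau_0=\{8(2\bar K)^{\bar K+1}\}^{1/2}$.

**Theorem 4.3.** *Let $\tau\ge\tau_0$, $s\ge1$ and $\varepsilon\in(0,1)$. There is $c=c(\bar K,s,\varepsilon)>0$ such that, if*

$$\theta^{2s}\le cd\qquad\text{and}\qquad 1\le L\le c\Big(\frac d{p\theta^4}\Big)^{\bar K+s},\tag{3}$$

*then there are diagonal positive definite matrices $M_0\in\mathcal M_{\bar K-1}$ and $M_1\in\mathcal M_{\bar K}$ under which the laws of $(W^{(1)},\ldots,W^{(L)})$ are within total variation distance $\varepsilon$. Hence every spectral rule has risk at least $(1-\varepsilon)/2$.*

**Remark 4.1.** Each of $M_0,M_1$ is a low-rank matrix plus a diagonal matrix of norm at most one. They are therefore covariance matrices in the heterogeneous model of Shen et al. (n.d., Section 5). Suppose the sketches are formed from the sample covariance of $n$ i.i.d. $N(0,M_e)$ vectors. As $n\to\infty$ with everything else fixed, their law converges in total variation to that of the sketches of $M_e$. The bound thus persists, with $2\varepsilon$ in place of $\varepsilon$, for all large $n$.

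Solving for $\theta$ gives the minimax signal-to-noise ratio, including the ranges in which $s$ changes. The proof is in Supplementary Materials D.

**Corollary 4.4.** *Fix $\bar K$, $\tau\ge\tau_0$ and $\gamma,\varepsilon\in(0,1)$, and let*

$$\theta^*=\max_{s\ge1}\ \min\big\{d^{1/(2s)},\ (d/p)^{1/4}L^{-1/(4\bar K+4s)}\big\}.$$

*There are $c,C>0$ such that the following hold whenever $C\le p\le d^{1-\gamma}$ and $C\le L\le d^{1/\gamma}$.*

*(i) If $\theta\ge C\theta^*$, the one-bit algorithm with a suitable $s$ has risk at most $\varepsilon$.*

*(ii) If $2\le\theta\le c\theta^*$, every spectral rule has risk at least $(1-\varepsilon)/2$.*

*If moreover $Lp\asymp d$ and $p\le d^{1/9}$, then $\theta^*\asymp\max\{d^{1/6},(d/p)^{(\bar K+1)/(4\bar K+8)}\}$.*

**Remark 4.2.** For comparison, we recall the standard analysis of concatenation. Keep $N=\min(Lp,d)$ columns, with $N$ a large multiple of $\bar K$ or more, and form their joint Gram matrix. By Bernstein's inequality and a net argument, its noise part is within $C\sqrt{dN}$ of a multiple of $I_N$ in operator norm. Its spiked part is positive semidefinite of rank $K$, with nonzero eigenvalues at least $\theta^2N/4$. Both statements fail with probability exponentially small in $N$. By Weyl's inequality, thresholding the distances from the smallest eigenvalue recovers $K$ once $\theta^4\ge Cd/N$.

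# 5 Generalization to Arbitrary Votes

A server could also use the left singular vectors of its sketch, for example by voting on the sign of an inner product with a fixed direction. At FADI's budget, this does not improve the order of the threshold.

**Theorem 5.1.** *Let $\tau\ge\tau_0$, $s\ge1$, $\varepsilon\in(0,1)$ and $C_0>0$. There is $c=c(\bar K,s,\varepsilon,C_0)>0$ such that, if (3) holds and $LJ\le C_0d/p$, every $J$-valued voting rule has risk at least $(1-\varepsilon)/2$.*

Consequently, Corollary 4.4(ii) also holds for all voting rules with bounded $J$ when $Lp=O(d)$. The proof, in Supplementary Materials E, rotates $M_0$ and $M_1$ at random. All servers see the same rotation, so their votes are dependent. We show that short votes cannot detect this dependence.

# 6 Discussions

The signal required by FADI's count can be lowered from $(d/p)^{1/2}$ to a power below $(d/p)^{1/4}$, at the same order of computation. Within the classes of rules studied here, it cannot be lowered past $\theta^*$. At the budget of Table 1, the optimal exponent tends to $1/4$ as $\bar K$ grows. With many possible components, voting therefore gains little over a single sketch, and weaker components are better counted by combining the sketches first.

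The lower bounds concern worst-case noise of bounded norm. They do not cover the homogeneous Gaussian model, where the shape of the noise spectrum is known. They also do not cover servers that use the test matrices $\Omega^{(\ell)}$ together with the sketches, or a central processor that uses the singular vectors FADI transmits for eigenspace estimation. We have not determined the rate for arbitrary votes when $Lp\gg d$, for condition numbers close to one, or for growing $\bar K$.

# References

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability*, 33:1643–1697.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234.

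Fanizza, M., O'Donnell, R., and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics*, 45:2218–2247.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *Proceedings of SODA*.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics*, 41:1204–1231.

Romanov, E. (2023). On the noise sensitivity of the randomized SVD. arXiv:2305.17435.

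Shen, S., Lu, J., and Lin, X. (n.d.). Fast distributed principal component analysis of large-scale federated data. Manuscript.

Shen, S., Lu, J., and Lin, X. (2023). Dimension reduction for large-scale federated data: statistical rate and asymptotic inference. arXiv:2306.06857.

Steinig, J. (1971). On some rules of Laguerre's, and systems of equal sums of like powers. *Rendiconti di Matematica*, 4:629–644.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.

Yang, F., Liu, S., Dobriban, E., and Woodruff, D. P. (2021). How to reduce dimension with PCA and random projections? *IEEE Transactions on Information Theory*, 67:8154–8189.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2015). Distributed estimation of generalized matrix rank: efficient algorithms and lower bounds. arXiv:1502.01403.

---

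# Supplementary Materials

Constants $C$ may change from line to line and never depend on $d,p,L,\theta$ or $J$. We use the following known facts. In (F1) and (F2), $\mu$ is a standard Gaussian measure, $\|f\|_r=(\int|f|^rd\mu)^{1/r}$, and $\mathcal U_\rho f(Z)=\int f(\rho Z+\sqrt{1-\rho^2}Z')\,d\mu(Z')$.

**(F1)** (Nelson, 1973.) If $1<r\le r'$ and $\rho^2\le(r-1)/(r'-1)$, then $\|\mathcal U_\rho f\|_{r'}\le\|f\|_r$. Consequently, a polynomial of degree $k$ satisfies $\|f\|_r\le C(k,r)\|f\|_2$ in every dimension.

**(F2)** (Borell, 1982.) If $f\ge0$, $r'<r<1$ and $\rho^2\le(1-r)/(1-r')$, then $\|\mathcal U_\rho f\|_{r'}\ge\|f\|_r$.

**(F3)** (Poincaré inequality, a consequence of the log-Sobolev inequality in Meckes, 2019, Chapter 5.) For Haar $O\in SO(d)$ and smooth $F$,
$$\operatorname{Var}F(O)\le\frac Cd\sum_{i<j}\mathbb E(\partial_{ij}F)^2,\qquad \partial_{ij}F(O)=\frac{d}{dt}F\big(Oe^{t(e_ie_j^\top-e_je_i^\top)}\big)\Big|_{t=0}.$$

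**(F4)** (Funk–Hecke formula.) Let $u$ be uniform on the unit sphere of $\mathbb R^m$, let $e$ be a unit vector, and let $\phi$ be a spherical harmonic of degree $j$. With $\nu=m/2-1$ and $I_\nu$ the modified Bessel function,
$$\mathbb E\{e^{b\langle u,e\rangle}\phi(u)\}\big/\mathbb Ee^{b\langle u,e\rangle}=\phi(e)\,I_{\nu+j}(b)/I_\nu(b).$$

# A Proof of Theorem 4.1

We first show that $\mathbb EQ_j=\operatorname{tr}A^j$ and $\mathbb EQ_j^2\le CV^j$ for $s<j\le\kappa$. Let $\omega_1,\ldots,\omega_p$ be the columns of $\Omega$, so that $W_{ab}=\omega_a^\top A\omega_b$. Since $\mathbb E\omega\omega^\top=I$, each cycle product has mean $\operatorname{tr}A^j$.

At most $Cp^{2j-r}$ pairs of cycles share exactly $r$ indices. Given the shared columns, the two products are independent. If $r\ge1$, each has a conditional mean of the form

$$\prod_{k=1}^r\omega_{a_k}^\top A^{e_k}\omega_{a_{k+1}},\qquad a_{r+1}=a_1,\quad e_k\ge1,\quad\sum_ke_k=j.$$

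For $r=1$, its second moment is at most $3(\operatorname{tr}A^j)^2$. For $r\ge2$, the $k$-th factor has second moment $\operatorname{tr}A^{2e_k}$. Hölder's inequality and (F1) then bound the second moment of the product by $C\prod_k\operatorname{tr}A^{2e_k}$. By the Cauchy–Schwarz inequality,

$$\mathbb EQ_j^2\le C(\operatorname{tr}A^j)^2+C\max_{r\ge2,\,(e_k)}\ \prod_{k=1}^r\frac{\operatorname{tr}A^{2e_k}}p .$$

Now $\operatorname{tr}A^j\le d+\bar K(\tau\theta)^{2j}\le C\theta^{2j}$, and $\operatorname{tr}A^{2e}/p\le d/p+\bar K(\tau\theta)^{4e}\le CV^e$. This proves the claim.

Put $Z=Q_j/V^{j/2}$. By (F1), $\mathbb E|Z|^3\le C$. Integration against the Cauchy density shows that, given $Z$, the variable $\pi(1+\xi^2)(\mathbb I\{Z>\xi\}-\mathbb I\{\xi<0\})$ has mean $Z$ and second moment $\pi(|Z|+|Z|^3/3)$. Therefore

$$\mathbb E\widehat m_j=\theta^{-2j}\operatorname{tr}A^j,\qquad\operatorname{Var}\widehat m_j\le\frac CL\Big(\frac V{\theta^4}\Big)^\kappa.\tag{S.1}$$

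Next we check that the sets $\mathcal S_k$ are disjoint. This is a case of a theorem of Steinig (1971), and we include the short argument. Suppose $x\in[1,\tau^2]^k$ and $x'\in[1,\tau^2]^{k'}$ give the same point. Pad both with zeros to length $\bar K$, and put $F(u)=\#\{i:x_i>u\}-\#\{i:x_i'>u\}$.

The function $F$ is integer valued, has compact support in $[0,\infty)$, and has total variation at most $2\bar K$. It thus changes sign at most $\bar K-1$ times. Choose a nonzero polynomial $P$ of degree at most $\bar K-1$ with $PF\ge0$ almost everywhere. Equality of the power sums gives $\int_0^\infty u^{j-1}F(u)\,du=0$ for $s<j\le\kappa$, and so $\int_0^\infty u^sP(u)F(u)\,du=0$. Hence $F=0$ almost everywhere. Since $F=k-k'$ on $(0,1)$, we get $k=k'$.

The sets $\mathcal S_k$ are compact, so their mutual distances are at least some $\delta_0(\bar K,s,\tau)>0$. By (S.1), $\mathbb E\widehat m$ is within $d/\theta^{2s+2}$ of $\mathcal S_K$. This is less than $\delta_0/4$ when the constant in the theorem is large. An error then requires $\max_j|\widehat m_j-\mathbb E\widehat m_j|\ge\delta_0/4$, and Chebyshev's inequality finishes the proof. □

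# B Proof of Lemma 4.2

Write $W=Y^\top Y$. Constants in this section depend only on $\kappa$. Taking $c_1$ small ensures $m\ge4\kappa$.

## B.1 A Cyclic Form of the Score

For $i\le\kappa$, write $y_i=g_i+\sqrt{x_i}\,h_i$, where the $g_i,h_i$ are independent $N(0,I_p)$ vectors. Put $z_i=y_{\kappa+i}$ and $h_{\kappa+1}=h_1$, and define

$$\Xi=\frac12\prod_{i=1}^\kappa h_i^\top(z_iz_i^\top-I)h_{i+1}=\frac12\operatorname{tr}\prod_{i=1}^\kappa h_ih_i^\top(z_iz_i^\top-I).$$

We claim that

$$\mathbb E\Big(\sum_iv_i\psi_i\ \Big|\ W\Big)=\mathbb E(\Xi\mid W).\tag{S.2}$$

For $T\succeq0$, let $\varphi=\mathbb Ee^{-\operatorname{tr}(TW)/2}=\prod_{i=1}^m\det(I+a_iT)^{-1/2}$. Then

$$\mathbb E\{\psi_ie^{-\operatorname{tr}(TW)/2}\}=\partial_{a_i}\varphi=-\tfrac12\varphi\operatorname{tr}\{T(I+a_iT)^{-1}\}.$$

The divided difference of $a\mapsto\lambda/(1+a\lambda)$ at $a_1,\ldots,a_\kappa$ is

$$\sum_{i=1}^\kappa\frac{v_i\lambda}{1+a_i\lambda}=(-1)^{\kappa-1}\prod_{i=1}^\kappa\frac{\lambda}{1+a_i\lambda}.$$

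Summing over the eigenvalues $\lambda$ of $T$ gives

$$\mathbb E\Big\{\sum_iv_i\psi_i\,e^{-\operatorname{tr}(TW)/2}\Big\}=\frac{(-1)^\kappa}2\,\varphi\,\operatorname{tr}\prod_{i=1}^\kappa T(I+a_iT)^{-1}.\tag{S.3}$$

Now tilt the underlying probability measure by $e^{-\operatorname{tr}(TW)/2}/\varphi$. The vectors $h_i,z_i$ remain independent centered Gaussians. Their covariances become

$$\operatorname{Cov}(z_i)=(I+T)^{-1},\qquad\operatorname{Cov}(h_i)=\{I+x_iT(I+T)^{-1}\}^{-1}=(I+T)(I+a_iT)^{-1}.$$

The tilted mean of $h_ih_i^\top(z_iz_i^\top-I)$ is therefore $-T(I+a_iT)^{-1}$. So $\mathbb E\{\Xi e^{-\operatorname{tr}(TW)/2}\}$ also equals the right side of (S.3). A finite signed measure on the positive semidefinite cone is determined by its Laplace transform, and (S.2) follows.

Let $G=\{\max_i\|h_i\|^2\le8\kappa p\}$. Since $\mathbb Ee^{\|h_i\|^2/4}=2^{p/2}$, we have $\mathbb P(G^c)\le\kappa e^{-\kappa p}\le1/2$. We bound the contributions of $G^c$ and $G$ separately.

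## B.2 Control of the Exceptional Term

Let $\bar\Xi$ be the average of $\Xi$ over all increasing $\kappa$-tuples of the last $m-\kappa$ rows, used in place of $z_1,\ldots,z_\kappa$. These rows are exchangeable and $W$ is symmetric in them. Hence $\mathbb E(\Xi\,\mathbb I_{G^c}\mid W)=\mathbb E(\bar\Xi\,\mathbb I_{G^c}\mid W)$.

Given the $h_i$, the terms of $\bar\Xi$ are orthogonal, because each factor has mean zero. Each term has second moment at most $2^\kappa\prod_i\|h_i\|^4$. Thus

$$\mathbb E\{\mathbb E(\Xi\,\mathbb I_{G^c}\mid W)^2\}\le Cm^{-\kappa}\,\mathbb E\Big(\mathbb I_{G^c}\prod_i\|h_i\|^4\Big)\le Cm^{-\kappa}p^{2\kappa}e^{-\kappa p/2}\le Cm^{-\kappa}.\tag{S.4}$$

## B.3 Control of the Main Term

Let $O$ be an independent Haar orthogonal $m\times m$ matrix with columns $u_i$. Since $W$ is a function of $OY$, it suffices to bound $\mathbb E\{\mathbb E(\Xi\,\mathbb I_G\mid OY)^2\}$.

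Let $\mu$ be the standard Gaussian measure on $\mathbb R^{m\times p}$, and let $e_S(Z)=\exp(\langle S,Z\rangle-\|S\|_{\rm F}^2/2)$. For $\alpha,\beta\in\mathbb R^\kappa$, set

$$S_0=\sum_{i=1}^\kappa\sqrt{x_i}\,u_ih_i^\top,\qquad S=S_0+\sum_{i=1}^\kappa u_{\kappa+i}(\alpha_ih_i+\beta_ih_{i+1})^\top.$$

Let $\mathcal D$ denote $\prod_i\partial_{\alpha_i}\partial_{\beta_i}$ evaluated at $\alpha=\beta=0$.

Given $(h,O)$, the matrix $Z=OY$ has $\mu$-density $e_{S_0}$, and $z_i=Z^\top u_{\kappa+i}$. Orthonormality of the $u_i$ gives

$$e_S(Z)=e_{S_0}(Z)\prod_i\exp(\langle z_i,w_i\rangle-\|w_i\|^2/2),\qquad w_i=\alpha_ih_i+\beta_ih_{i+1}.$$

Hence $\mathcal De_S=2\,\Xi\,e_{S_0}$. For $b>0$, define two functions of $Z$ by

$$\Gamma_b=\tfrac12\mathbb E_{h,O}(\mathbb I_G\,\mathcal De_{bS}),\qquad\Lambda_b=\mathbb E_{h,O}(\mathbb I_G\,e_{bS_0}).$$

By Bayes' formula, $\mathbb E(\Xi\,\mathbb I_G\mid OY)$ is $\Gamma_1$ divided by the $\mu$-density of $OY$. That density is at least $\Lambda_1$, so

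$$\mathbb E\{\mathbb E(\Xi\,\mathbb I_G\mid OY)^2\}\le\int\Gamma_1^2/\Lambda_1\,d\mu.$$

The $h_i$ are bounded on $G$, which justifies the exchanges of derivatives and integrals below. Take $b=\sqrt6$. The identity $\mathcal U_\rho e_S=e_{\rho S}$ gives $\Gamma_1=\mathcal U_{1/b}\Gamma_b$ and $\Lambda_1=\mathcal U_{1/b}\Lambda_b$. The Cauchy–Schwarz inequality, (F1) and (F2) now yield

$$\int\frac{\Gamma_1^2}{\Lambda_1}d\mu\le\frac{\|\Gamma_1\|_4^2}{\|\Lambda_1\|_{-2}}\le\frac{\|\Gamma_b\|_2^2}{\|\Lambda_b\|_{1/2}}\le8\,\|\Gamma_b\|_2^2\,\|\Lambda_b\|_2^2.\tag{S.5}$$

The last step uses $\|\Lambda_b\|_1=\mathbb P(G)\ge1/2$ and Hölder's inequality in the form $\|f\|_1^3\le\|f\|_{1/2}\|f\|_2^2$.

We evaluate the two norms by the usual second moment calculation. Let primes denote an independent copy of $(h,O)$, with its own variables $\alpha',\beta'$. Since $\int e_Se_{S'}d\mu=e^{\langle S,S'\rangle}$,

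$$\|\Lambda_b\|_2^2=\mathbb E\big(\mathbb I_{G\cap G'}e^{6\langle S_0,S_0'\rangle}\big),\qquad\|\Gamma_b\|_2^2=\tfrac14\mathbb E\big(\mathbb I_{G\cap G'}\mathcal D\mathcal D'e^{6\langle S,S'\rangle}\big).$$

Put

$$\zeta=\max_{i,j\le2\kappa}|\langle u_i,u_j'\rangle|\cdot\max_{i,j\le\kappa}|\langle h_i,h_j'\rangle|,$$

which is positive almost surely. The inner product $\langle S,S'\rangle$ is a polynomial in the $4\kappa$ variables $\alpha,\beta,\alpha',\beta'$. When these are complex with modulus at most $r$, its modulus is at most $\kappa^2(\sqrt X+2r)^2\zeta$. Cauchy's estimate with $r=\zeta^{-1/2}$ gives

$$|\mathcal D\mathcal D'e^{6\langle S,S'\rangle}|\le C\zeta^{2\kappa}e^{C_2X\zeta},\qquad e^{6\langle S_0,S_0'\rangle}\le e^{C_2X\zeta},$$

with $C_2=12\kappa^2$.

For $k\ge1$, the $L^k$ norm of $\langle u_i,u_j'\rangle$ is at most $C\sqrt{k/m}$. Conditioning on $h$ shows that the $L^k$ norm of $\mathbb I_G\langle h_i,h_j'\rangle$ is at most $C\sqrt{kp}$. By independence,

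$$\{\mathbb E(\mathbb I_G\zeta^k)\}^{1/k}\le Ck\sqrt{p/m}.$$

Expanding the exponential shows that $\mathbb E(\mathbb I_Ge^{2C_2X\zeta})\le2$ when $X^2p/m\le c_1$ and $c_1$ is small. Hence $\|\Lambda_b\|_2^2\le2$, and the Cauchy–Schwarz inequality gives $\|\Gamma_b\|_2^2\le C(p/m)^\kappa$. Together with (S.2), (S.4) and (S.5), this proves the lemma. □

# C Proof of Theorem 4.3

Fix $\eta\in(0,1]$ and allow $c$ to depend on it. The choice $\eta=1$ is enough here, and a smaller value is used in Section E. Condition (3) implies $d\ge1/c$ and $p\theta^4/d\le c^{1/\kappa}$.

## C.1 Construction of the Path

Set

$$\bar t=2\theta^2,\quad H=8(2\bar K)^{\bar K},\quad X=\bar KH\bar t=\tau_0^2\theta^2,\quad w=\frac\eta{s+1},\quad N=\Big\lfloor\frac d{4s}\Big\rfloor.$$

We construct nodes $x_1(t)<\cdots<x_\kappa(t)$ for $t\in[\eta,\bar t]$. Their multiplicities are $N_i=N$ for $i\le s$ and $N_i=1$ for $i>s$. At $t=\eta$, let

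$$x_i=iw\quad(i\le s+1),\qquad x_{s+1+k}=kH\bar t\quad(1\le k<\bar K).$$

With $v_i$ as in (2), let the nodes follow the differential equation

$$N_i\,\dot x_i=v_i/v_{s+1}.\tag{S.6}$$

In particular, $x_{s+1}(t)=t$.

Consider the region where each of $x_1,\ldots,x_s$ is within $w/4$ of its initial value, and each of $x_{s+2},\ldots,x_\kappa$ is within $H\bar t/4$ of its initial value. In this region, for $t\in[\eta,\bar t]$, the nodes are strictly ordered and lie in $[0,X]$, so (S.6) is smooth. For $i\ne s+1$,

$$N_i|\dot x_i|=\prod_{j\ne i,\,s+1}\frac{|t-x_j|}{|x_i-x_j|}.$$

We bound the speed in two cases.

- If $i\le s$, the $s-1$ factors with $j\le s$ are at most $2\bar t/w$, and the others are at most $1$. The displacement of $x_i$ is at most $\bar t(2\bar t/w)^{s-1}/N$. This is less than $w/4$ when $\theta^{2s}\le cd$ and $c$ is small.
- If $i>s+1$, the factors with $j\le s$ are at most $1$, and the others are at most $2\bar K$. The displacement is at most $(2\bar K)^{\bar K}\bar t=H\bar t/8$.

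The solution therefore never reaches the boundary of the region, and it exists on all of $[\eta,\bar t]$.

Let $A(t)$ be diagonal, with $1+x_i(t)$ repeated $N_i$ times and all remaining entries equal to $1$. There are $d-sN-\bar K\ge d/2$ remaining entries. Put

$$M_0=\{A(\eta)/2\}^{1/2},\qquad M_1=\{A(\bar t)/2\}^{1/2}.$$

Nodes in $[0,\eta]$ give singular values at most $1$, and nodes in $[\bar t,X]$ give singular values in $[\theta,\tau_0\theta]$. Hence $M_0\in\mathcal M_{\bar K-1}$ and $M_1\in\mathcal M_{\bar K}$.

## C.2 Control of the Total Variation Distance

A common scale factor does not affect total variation, so we work with $Y=A(t)^{1/2}\Omega$ and $W=Y^\top Y$. The score of $Y$ with respect to $t$ is $\sum_{k=1}^d\dot A_{kk}\psi_k$. Let $\sigma_t(W)$ be its conditional expectation given $W$.

Rows that belong to the same node are exchangeable given $W$. Choose one row $k(i)$ for each node. Then (S.6) gives

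$$\sigma_t(W)=v_{s+1}^{-1}\,\mathbb E\Big(\sum_{i=1}^\kappa v_i\psi_{k(i)}\ \Big|\ W\Big).$$

Write $W=W'+W''$, where $W'$ is the Gram matrix of the $\kappa$ chosen rows together with all rows of variance $1$. There are $m\ge d/2$ such rows, and $W''$ is independent of them. Conditioning on $(W',W'')$ in place of $W$ can only increase the second moment, and it is equivalent to conditioning on $W'$.

For small $c$ we have $X^2p\le c_1m$. Since $|v_{s+1}|^{-1}\le X^{\kappa-1}$, Lemma 4.2 yields

$$\mathbb E_t\,\sigma_t(W)^2\le CX^{2\kappa-2}(p/d)^\kappa.$$

Let $f$ be any measurable function of $(W^{(1)},\ldots,W^{(L)})$ with values in $[0,1]$. The variables $\sigma_t(W^{(\ell)})$ are independent and centered. Differentiating the Gaussian density of the sketches gives

$$\Big|\frac d{dt}\mathbb E_tf\Big|=\Big|\mathbb E_t\Big\{f\sum_{\ell=1}^L\sigma_t(W^{(\ell)})\Big\}\Big|\le C\sqrt L\,X^{\kappa-1}(p/d)^{\kappa/2}.$$

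The interval $[\eta,\bar t]$ has length at most $X$. The total variation distance between its endpoints is therefore at most $C\{L(p\theta^4/d)^\kappa\}^{1/2}\le C\sqrt c$, which is at most $\varepsilon$ for small $c$. The error probabilities of any spectral rule under $M_0$ and $M_1$ then sum to at least $1-\varepsilon$. □

# D Proof of Corollary 4.4

Let $\alpha_s=d^{1/(2s)}$ and $\beta_s=(d/p)^{1/4}L^{-1/(4\bar K+4s)}$. The first sequence decreases, the second increases, and $\beta_2\le\alpha_2$. Since $\beta_s\ge d^{\gamma/4-1/(4\gamma s)}$, the inequality $\beta_s\le\alpha_s$ forces $s\le3/\gamma^2$. Let $s_*$ be the largest $s$ that satisfies it. Then

$$\theta^*=\max(\beta_{s_*},\alpha_{s_*+1}).$$

Only boundedly many values of $s$ occur, so the constants of Theorems 4.1 and 4.3 can be chosen uniformly.

Suppose $\theta\ge C\theta^*$, and let $\kappa=\bar K+s_*$. Then $\theta^{2s_*+2}\ge Cd$ and $d/(p\theta^4)\le C^{-4}L^{1/\kappa}$. Theorem 4.1 with $s=s_*$ bounds the risk by a fixed multiple of $L^{-1}+C^{-4\kappa}$. This proves (i).

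Suppose $\theta\le c\theta^*$. Then $\theta\le c\min(\alpha_s,\beta_s)$ for $s=s_*$ or $s=s_*+1$. This implies (3) and proves (ii).

Finally, let $L\asymp d/p$ and $p\le d^{1/9}$. The terms $s\le2$ contribute $\beta_2\asymp(d/p)^{(\bar K+1)/(4\bar K+8)}$. The terms $s\ge3$ are at most $d^{1/6}$. The term $s=3$ attains that order, because $\beta_3\gtrsim(d/p)^{3/16}\ge d^{1/6}$. □

# E Proof of Theorem 5.1

Let $A$ be either endpoint of the path in Section C.1. For a measurable $f:\mathbb R^{d\times p}\to[J]$ and $O\in SO(d)$, let $q_O\in\mathbb R^J$ be the law of $f(OA^{1/2}\Omega)$. Let $\bar q=\mathbb Eq_O$ for Haar $O$. Square roots of vectors are taken entrywise. The next lemma is proved in Section F.

**Lemma E.1.** *For a constant $C$ that depends only on $\bar K$,*

$$\mathbb E\|\sqrt{q_O}-\sqrt{\bar q}\|^2\le C\,\frac{Jp}d\Big(\eta^2+\frac{X^2p}d\Big).$$

Under hypothesis $e\in\{0,1\}$, let $M=OM_eO^\top$ with $O$ Haar. This matrix belongs to the same class as $M_e$. Given $O$, the sketches multiplied by $\sqrt2$ are independent copies of $OA^{1/2}\Omega$.

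Condition on the auxiliary randomness, so that server $\ell$ applies a fixed function $f_\ell$. Write $q_{\ell,O}$ and $\bar q_\ell$ for the corresponding laws. The Hellinger bound for product measures, followed by Jensen's inequality, gives

$$\operatorname{TV}\Big(\mathbb E\bigotimes_\ell q_{\ell,O},\ \bigotimes_\ell\bar q_\ell\Big)\le\Big(\sum_\ell\mathbb E\|\sqrt{q_{\ell,O}}-\sqrt{\bar q_\ell}\|^2\Big)^{1/2}\le\{CC_0(\eta^2+X^2p/d)\}^{1/2}.$$

Choose $\eta$ and then $c$ so that this is at most $\varepsilon/3$ under both hypotheses.

The product $\bigotimes_\ell\bar q_\ell$ is the law of the votes when each sketch is rotated by its own independent Haar matrix. Since $p<d$, such a sketch has the law of $R\,(W^{(\ell)})^{1/2}$, where $R$ is an independent uniform orthonormal $d\times p$ frame. The product law is therefore obtained from the Gram matrices by a randomization that does not depend on $e$. By Section C, the two product laws are within $\varepsilon/3$ of each other for small $c$.

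The laws of the votes under the two hypotheses are thus within $\varepsilon$, for every value of the auxiliary randomness. The risk bound follows. □

# F Proof of Lemma E.1

For a random probability vector $q$, we have

$$\mathbb E\|\sqrt q-\sqrt{\mathbb Eq}\|^2\le2\,\mathbb E\|\sqrt q-\mathbb E\sqrt q\|^2.\tag{S.7}$$

Indeed, in one coordinate put $a=\sqrt{\mathbb Eq}$ and $b=\mathbb E\sqrt q\le a$. The two sides are then $2a(a-b)$ and $2(a+b)(a-b)$.

Order the coordinates so that the first $m\ge d/2$ consist of the entries of $A$ equal to $1$ and the $k\le\bar K$ spikes. Relabel the spikes as $1+x_1,\ldots,1+x_k$. The other entries $a_j$, $j>m$, lie in $[1,1+\eta]$. Let $U$ be Haar on $SO(m)$, acting on the first $m$ coordinates. Then $UA^{1/2}\Omega$ can be represented as

$$Y=Z+S,\qquad S=\sum_{i=1}^k\sqrt{x_i}\,u_ih_i^\top.$$

Here $u_1,\ldots,u_k$ are the columns of $U$ at the spikes, and they form a uniform orthonormal frame in $\mathbb R^m$. The $h_i$ are independent $N(0,I_p)$ vectors. The matrix $Z$ is independent of these and has independent rows, of law $N(0,I_p)$ for $j\le m$ and $N(0,a_jI_p)$ for $j>m$.

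Put $q'_O=\mathbb E_Uq_{OU}$. Since $OU$ is Haar, it suffices to compare $q_{OU}$ with $q_O'$ and then $q'_O$ with $\bar q$.

## F.1 Dependence on the Spike Directions

There is nothing to prove if $k=0$. Otherwise, fix $O$ and $u_2,\ldots,u_k$. Then $u_1$ is uniform on the sphere of a subspace $E$ of dimension $m'=m-k+1\ge d/4$. We claim that every centered square integrable $\phi$ satisfies

$$\mathbb E\{\mathbb E(\phi(u_1)\mid Y)^2\}\le\rho^2\,\mathbb E\phi(u_1)^2,\qquad\rho=CXp/d.\tag{S.8}$$

Write $h_1=\epsilon h$, where $h\sim N(0,I_p)$ and $\epsilon$ is an independent uniform sign. Conditioning on $h$ as well as $Y$ can only increase the left side of (S.8). Given $h$, let $y$ be the projection of $Yh/\|h\|$ onto $E$. Then

$$y=\epsilon ru_1+z,\qquad r^2=x_1\|h\|^2,$$

where $z$ is standard Gaussian in $E$. The rest of $Y$ is independent of $(u_1,\epsilon,z)$. The posterior density of $u_1$ is thus proportional to $\cosh(r\langle u_1,y\rangle)$.

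Expand $\phi=\sum_{j\ge1}\phi_j$ in spherical harmonics. Put $b=r\|y\|$ and $\nu=m'/2-1$. By (F4),

$$\mathbb E(\phi(u_1)\mid Y,h)=\sum_{j\ge2,\ j\text{ even}}\frac{I_{\nu+j}(b)}{I_\nu(b)}\,\phi_j(y/\|y\|).$$

Each ratio is at most $1$, being an eigenvalue of a Markov operator. Comparing the power series term by term shows that it is also at most $(b/m')^j$. So each ratio is at most $\min\{1,(b/m')^2\}$.

Given $h$, the direction of $y$ is uniform and independent of $\|y\|$. By orthogonality of the $\phi_j$, the conditional second moment of the last display is at most

$$\mathbb E\big[\min\{1,r^4\|y\|^4/m'^4\}\mid h\big]\,\mathbb E\phi^2\le C\,(r^4/m'^2)\,\mathbb E\phi^2.$$

Here we used $\mathbb E(\|y\|^4\mid h)\le Cm'^2$ when $r^2\le m'$, and the bound $1$ otherwise. Since $\mathbb Er^4\le3X^2p^2$, (S.8) follows.

Write $q=q_{OU}$, viewed as a function of the frame, and let $q^\circ=\mathbb E_{u_1}q$. For a symbol $a\in[J]$, take $\phi=q(a)-q^\circ(a)$. Then

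$$\mathbb E\phi^2=\mathbb E\big[\mathbb E(\phi\mid Y)\,\mathbb I\{f(OY)=a\}\big]\le\rho\,\{q^\circ(a)\,\mathbb E\phi^2\}^{1/2}.$$

So $\mathbb E\phi^2\le\rho^2q^\circ(a)$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ now gives $\mathbb E\|\sqrt q-\sqrt{q^\circ}\|^2\le J\rho^2$. The same holds for each $u_i$. Hence, if two uniform frames differ in only one vector, their values of $\sqrt q$ are within $2\rho\sqrt J$ in $L^2$.

Given two independent uniform frames, draw a third uniformly in the orthogonal complement of both. Pass from the first to the third and then to the second, replacing one vector at a time. By rotation invariance, every intermediate frame is uniform. The values of $\sqrt q$ at the two independent frames are therefore within $4k\rho\sqrt J$ in $L^2$. With (S.7), this gives

$$\mathbb E\big\|\sqrt{q_{OU}}-\sqrt{q'_O}\big\|^2\le CJ(Xp/d)^2.\tag{S.9}$$

## F.2 Dependence on the Noise Directions

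Let $\pi$ be the marginal density of $Y=Z+S$, and write $y_i$ and $S_i$ for the rows of $Y$ and $S$. This density is a mixture of nondegenerate Gaussian densities over a compact group. Hence

$$q'_O(a)=\int\mathbb I\{f(Y)=a\}\,\pi(O^\top Y)\,dY$$

is smooth in $O$, and it is either positive everywhere or identically zero. Differentiation gives

$$\partial_{ij}q'_O(a)=\mathbb E\big[\mathbb I\{f(OY)=a\}\chi_{ij}\big],\qquad\chi_{ij}=\langle y_i,\nabla_{y_j}\log\pi\rangle-\langle y_j,\nabla_{y_i}\log\pi\rangle.$$

The density $\pi$ is unchanged when any row changes sign. The function $\chi_{ij}$ is odd in rows $i$ and $j$ and even in the others. The $\chi_{ij}$ with $i<j$ are therefore orthogonal. We bound their second moments in three cases.

- If $i,j\le m$, then $\chi_{ij}=0$ by rotation invariance.
- If $i,j>m$, then $\mathbb E\chi_{ij}^2=p(a_i-a_j)^2/(a_ia_j)\le p\eta^2$.
- If $i\le m<j$, then $\nabla_{y_i}\log\pi=-y_i+\mathbb E(S_i\mid Y)$, and so
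$$\chi_{ij}=\big\langle y_j,\ (1-a_j^{-1})y_i-\mathbb E(S_i\mid Y)\big\rangle.$$
The row $y_j$ is independent of the second argument, and $\mathbb E\|S_i\|^2\le\bar KXp/m$. Hence $\mathbb E\chi_{ij}^2\le Cp(\eta^2+X/d)$.

We now apply Bessel's inequality, in the manner of the bounds on the Fisher information of quantized samples in Barnes et al. (2020). It gives

$$\sum_{i<j}\{\partial_{ij}q'_O(a)\}^2\le Cp(\eta^2+X/d)\,q'_O(a).$$

Thus $\sum_{i<j}\{\partial_{ij}\sqrt{q'_O(a)}\}^2\le Cp(\eta^2+X/d)$. Apply (F3) to each of the $J$ coordinates and then use (S.7) to obtain

$$\mathbb E\big\|\sqrt{q'_O}-\sqrt{\bar q}\big\|^2\le C\,\frac{Jp}d\Big(\eta^2+\frac Xd\Big).\tag{S.10}$$

Since $X\le X^2p$, the bounds (S.9) and (S.10) prove the lemma. □
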